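# Independent replications are worth their square: sharp limits of stabilized feature detection with FDR control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized feature detection procedures are commonly stabilized by averaging e-values over $R$ runs. The same average is used whether the runs are independent replications of one procedure or arbitrarily dependent outputs of different procedures. We show that these two settings have different statistical limits. Among black-box rules with finite-sample false discovery rate (FDR) control, $R$ independent replications are never worth more than order $R^2$ arbitrarily dependent runs. A new collision filter, which checks how often pairs of runs select the same feature, attains this quadratic gain. In a sparse Gaussian model we determine the detection boundary in both settings, with additive error $o(1)$. Averaging is optimal for dependent runs, while for replications the square root of the number of runs it needs is necessary and sufficient. Enough runs remove the entire cost of randomization, provided the signals are not too sparse. We also find the optimal exponent of the base FDR level, and show that the usual choice $\alpha/2$ gives no first-order gain over a single run. The filters extend to multiple resolutions.

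## 1. Introduction

Knockoff filters [3, 6] and data splitting [7] use auxiliary randomness, so two runs on the same data can select different features. Ren and Barber [19] stabilize knockoffs by converting each run to e-values and averaging them. Yu, Ming, Xiao, Wang and Jing [23] combine this idea with the e-filter [9]. Their stabilized flexible e-filter procedure (SFEFP) allows a different base procedure at each resolution.

Section 3.2 of [23] distinguishes two sources of runs. In the *replication* setting, one randomized procedure is repeated independently. In the *fusion* setting, different procedures are applied to the same data, and their dependence is unknown. SFEFP treats both by averaging. This raises two questions. How much power can any stabilization rule extract from $R$ runs? Does independence of the replications help?

For arbitrarily dependent e-values, the mean essentially dominates all symmetric merging functions [21]. Exchangeability improves the merging of p-values for a single hypothesis [10]. Further gains are possible with access to the underlying model or data [12, 14]. Detection boundaries are known for a single vector of statistics [1, 2, 13], and [17] proves a power guarantee for an averaged mirror procedure under strong signals. These results do not give the optimal power as a function of $R$. The effect of the base FDR level is left open in [19, Section 3.2] and in the conclusion of [23]. At a single resolution, averaging is usually reported to cost power [14, 23].

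We answer both questions. Suppose that about $s$ of $N$ unit-variance statistics have mean $\mu$, and that each run adds noise of variance $\sigma^2$. The detection boundary is
$$
\mu_*(K)=\sqrt{2(1+\sigma^2)\log(NK/s)}-\sigma\sqrt{2\log K},\tag{1}
$$
where $K$ equals, in the fusion and replication settings respectively,
$$
K_{\rm fus}=\min\{R,\ s,\ (N/s)^{\sigma^2}\},\qquad K_{\rm rep}=\min\{R^2,\ s,\ (N/s)^{\sigma^2}\}.\tag{2}
$$
The Gaussian model is used only to measure power. Every rule must control the FDR without it.

The contributions are as follows. First, we construct a collision filter. With $R$ replications, it certifies features whose evidence appears in only about one run out of $R^2$ (Theorem 1). Second, we show that no model allows more than a quadratic gain (Theorem 2). Third, we prove that (1) is attained without knowledge of $s$, $\mu$ or $\sigma$, and that no rule can improve it (Theorems 3 and 4). Finally, we compute the first-order boundary of SFEFP as a function of its base level (Theorem 5), and give a power guarantee at multiple resolutions (Theorem 6).

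Section 2 sets up the problem. Section 3 presents the filters and their optimality. Section 4 treats data splitting and multiple resolutions, and Section 5 discusses limitations. All proofs are in the appendices.

## 2. Preliminaries

### 2.1. Problem setup

Until Section 4.2 we work at one resolution, with $N$ features or groups. Let $\mathcal H_0$ be the null set and $\mathcal H_1$ its complement, the set of signals. For a selected set $\mathcal S$, write
$$
\mathrm{FDR}=\mathbb E\frac{|\mathcal S\cap\mathcal H_0|}{|\mathcal S|\vee1},\qquad \mathrm{Pow}=\mathbb E\frac{|\mathcal S\cap\mathcal H_1|}{|\mathcal H_1|\vee1}.
$$
The first ratio is the false discovery proportion (FDP). Run $r\in[R]$ returns a vector $W_r=(W_{jr})_{j\in[N]}$, in which large positive entries indicate signals.

**Definition 1.** A run $W$ is *valid* if, for every $j\in\mathcal H_0$ and every bounded measurable $f\ge0$,
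$$
\mathbb E\big[f(|W_j|,W_{-j})\,\mathrm{sign}(W_j)\big]\le0 .
$$
It is *exact* if equality always holds.

Thus a null sign is at least as likely to be negative as positive, given everything else in that run. This is the leave-one-out condition of [4]. Knockoff statistics are exact. Both properties are preserved under mixtures of laws.

**Definition 2.** A *rule* is a possibly randomized map from $(W_1,\dots,W_R)$ to subsets of $[N]$.

- It is *fusion-valid* at level $\alpha$ if $\mathrm{FDR}\le\alpha$ for every $\mathcal H_0$ and every joint law under which each run is valid.
- It is *replication-valid* at level $\alpha$ if this holds whenever the runs are, in addition, i.i.d. conditionally on some $\sigma$-field $\mathcal D$, which represents the data.

### 2.2. Recap: Stabilization with e-values

Nonnegative variables $e_1,\dots,e_N$ are *relaxed e-values* if $\sum_{j\in\mathcal H_0}\mathbb Ee_j\le N$. Call a set $F$ *self-consistent* if $e_j\ge N/(\alpha|F|)$ for all $j\in F$. The e-BH procedure returns the union of all self-consistent sets. This union is self-consistent and has FDR at most $\alpha$ [22].

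Put $Q_r(t)=\#\{i:W_{ir}\le-t\}$. The knockoff+ threshold at base level $\alpha_0$ is the smallest positive $t_r\in\{|W_{ir}|\}_i$ such that
$$
1+Q_r(t_r)\le\alpha_0\,\#\{i:W_{ir}\ge t_r\},\tag{3}
$$
and $t_r=\infty$ if there is none. With this base procedure and one resolution, SFEFP is the method of [19]. It applies e-BH to the average over $r$ of the one-bit e-values
$$
\frac{N\,\mathbb I\{W_{jr}\ge t_r\}}{1+Q_r(t_r)} .
$$
These are relaxed e-values for any valid run, by the proof of [4, Theorem 2]. Hence SFEFP is fusion-valid.

### 2.3. A model for power

Let $\eta_j$ be i.i.d. Bernoulli$(s/N)$, and let $\mathcal H_1=\{j:\eta_j=1\}$. Fix $\sigma>0$ and put $v=1+\sigma^2$. For $\mu\ge0$, define
$$
Z_j=\mu\eta_j+\zeta_j,\qquad A_{jr}=Z_j+\sigma\xi_{jr},\qquad
W_{jr}=\mathrm{sign}(|A_{jr}|-|B_{jr}|)\,(|A_{jr}|\vee|B_{jr}|).\tag{4}
$$
Here $\zeta_j,\xi_{jr}\sim N(0,1)$ and $B_{jr}\sim N(0,v)$ are independent of each other and of $\eta$. The variable $Z_j$ is the full-data statistic, $\sigma\xi_{jr}$ is algorithmic noise, and $B_{jr}$ is a negative control. Given $\eta$, every run is exact. Given $(\eta,Z)$, the runs are i.i.d. Write $L=\log N$.

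**Assumption 1.** As $N\to\infty$, we have $s=N^{1-\beta+o(1)}$ for some $\beta\in(0,1)$, $L^3\le R\le N^{O(1)}$, and $1/\log L\le\alpha<1$.

We use the notation
$$
\lambda=\sqrt{2\log(N/s)},\qquad k=\sqrt{2\log K},\qquad T=\sqrt{v(\lambda^2+k^2)},
$$
so that $\mu_*(K)=T-\sigma k$. By Cauchy–Schwarz, $\mu_*(K)\ge\lambda$ for all $K\ge1$.

On $1\le K\le(N/s)^{\sigma^2}$, the function $\mu_*$ decreases from $\sqrt v\lambda$ to $\lambda$. These endpoints are the sharp boundary of [1] applied to a single run and to $Z$ itself.

## 3. Methodology

### 3.1. The harmonic filter

Let $H_N=\sum_{i\le N}1/i$, and define
$$
e_{jr}=\frac{N\,\mathbb I\{W_{jr}>0\}}{H_N\,\{1+Q_r(W_{jr})\}}.\tag{5}
$$
The *harmonic filter* applies e-BH to $\bar e_j=R^{-1}\sum_re_{jr}$. It has no base level.

**Proposition 1.** For a valid run, (5) defines relaxed e-values. Hence the harmonic filter is fusion-valid.

The filter takes a harmonic mean [20] of knockoff p-values [16], an aggregate also used in [5]. It is a relative of the quantile aggregation in [15]. What is new here is its optimality in the fusion setting.

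### 3.2. The collision filter

Suppose a feature receives a very large e-value with probability $\theta$ in each replication. Averaging needs about $1/\theta$ runs to observe this event. Many signals can be certified together much sooner.

Each run shows such events for a fraction $\theta$ of the candidates. The concern is that the events might all come from a small subset of the candidates. In that case, pairs of runs would overlap too often. There are about $R^2$ pairs available to check this. Counting collisions to test uniformity is an idea of Goldreich and Ron [11]. Here each observation is a random set with arbitrary internal dependence.

> **Algorithm 1: The collision filter**
>
> **Input:** runs $W_1,\dots,W_R$ with $R\ge4$, and a level $\alpha$. The first $R_0=\lfloor R/2\rfloor$ runs are pilot runs. The other $R_1=R-R_0$ are test runs.
>
> 1. Using only the pilot runs, choose a candidate set $C$, thresholds $(t_j)_{j\in C}$ and a rate $\theta\in(0,1)$. Put $n=|C|$. Return $\emptyset$ if $n=0$ or $\theta R_1^2<2^{21}\alpha^{-4}$.
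> 2. For each test run, form
> $$X_r=\{j\in C:\ W_{jr}\ge t_j,\ \ e_{jr}\ge4N/(\alpha\theta n)\}.$$
> If $|X_r|>2\theta n$, replace $X_r$ by $\emptyset$.
> 3. Summing over ordered pairs of test runs, compute
> $$U=\frac1{R_1(R_1-1)}\sum_{r\ne r'}\left(\frac{|X_r\cap X_{r'}|}{\theta^2n}-\frac{|X_r|+|X_{r'}|}{\theta n}+1\right).$$
>
> **Output:** $C$ if $U\le\alpha/16$, and $\emptyset$ otherwise.

#### FDR control and the quadratic limit

In the replication setting, define
$$
\theta_j=\mathbb P(j\in X_r\mid\mathcal D,\text{pilot runs}),\qquad \Delta=\frac1n\sum_{j\in C}(\theta_j/\theta-1)^2 .
$$

**Theorem 1.** For any way of carrying out Step 1, the following hold.

(a) The collision filter is replication-valid at level $\alpha$.

(b) If Step 1 does not return $\emptyset$ and $\Delta\le\alpha/32$, the filter returns $C$ with conditional probability at least $1-400/(\alpha R_1\sqrt\theta)$.

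The proof uses (5) only through the relaxed e-value property. Any other relaxed e-values computed from a single run may be substituted.

The next result limits the gain from independence in every model. Its proof compares sampling with and without replacement, as in [8].

**Theorem 2.** Let $\mathcal S$ be a replication-valid rule on $R$ runs, and let $R'\ge R$. There is a fusion-valid rule $\mathcal S'$ on $R'$ runs, at the same level, such that
$$
\mathrm{Pow}(\mathcal S')\ge\mathrm{Pow}(\mathcal S)-\frac{R^2}{2R'}
$$
under every exchangeable law of the $R'$ runs. The same holds if Definition 2 is restricted to exact runs.

#### Choosing the candidates

We use the following version of Step 1. Let $\hat Z_j$ be the pilot median of $W_{jr}$. For the feature with the largest $\hat Z_j$, let $\hat\sigma$ be its pilot $\Phi(1)$-quantile minus its pilot median. Write $\bar\Phi=1-\Phi$, and set
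$$
\hat s=\max\Big\{1\le i\le N/L:\ \#\{j:\hat Z_j\ge\sqrt{2\log(N/i)}+1\}\ge i\Big\},
$$
$$
\theta=\max\Big\{\frac{2^{21}\log R}{\alpha^4R_1^2},\ \frac{L^4}{\hat s},\ \Big(\frac{\hat s}N\Big)^{\hat\sigma^2}\Big\},\qquad t_j=\hat Z_j+\hat\sigma\,\bar\Phi^{-1}(\theta),
$$
$$
C=\{j:t_j\ge\hat T\},\qquad \hat T=\sqrt{2(1+\hat\sigma^2)\log\frac{NL^2}{\theta\hat s}}.
$$
Return $\emptyset$ if $\hat s$ does not exist or $\theta\ge1/2$. This choice is motivated by model (4). If the model is wrong, FDR control is unaffected.

### 3.3. Sharp detection boundaries

**Theorem 3 (Attainment).** In model (4), under Assumption 1, for any sequence $\mu\ge0$:

(a) the harmonic filter has $\mathrm{Pow}\ge\Phi(\mu-\mu_*(K_{\rm fus}))-o(1)$;

(b) the collision filter has $\mathrm{Pow}\ge\Phi(\mu-\mu_*(K_{\rm rep}))-o(1)$.

Both statements also hold conditionally on any $\mathcal H_1$ of size $(1+o(1))s$.

**Theorem 4 (Optimality).** In model (4), under Assumption 1, for any sequence $\mu\ge0$:

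(a) every fusion-valid rule has $\mathrm{Pow}\le\Phi(\mu-\mu_*(K_{\rm fus}))+\alpha+o(1)$;

(b) every replication-valid rule has $\mathrm{Pow}\le\Phi(\mu-\mu_*(K_{\rm rep}))+\alpha+o(1)$.

The rules may depend on $(s,\mu,\sigma)$.

If $\sigma\le1$ and $s\ge N^{\sigma^2/v}$, both bounds hold even for rules that control the FDR only for exact runs. In this statement, the condition on $s$ may be replaced by $R=O(N^{\sigma^2/v})$ for (a), and by $R^2=O(N^{\sigma^2/v})$ for (b).

For $\alpha\to0$ as in Assumption 1, the two theorems give the entire optimal power curve. For fixed $\alpha$, they locate the boundary up to a bounded shift.

**Remark 1.** Estimating $Z$ accurately takes only polylogarithmically many runs. The polynomial number of runs in (2) is the cost of certifying discoveries without trusting the model. The three terms in (2) come from the available runs, the resolution $1/N$ of knockoff p-values, and the information in the data.

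### 3.4. Choices of parameters

We now determine how the base level affects SFEFP.

**Theorem 5.** Consider model (4) under Assumption 1, with $\alpha$ fixed, $R=N^{\gamma+o(1)}$, and $\mu=\rho\sqrt{2L}$ for a fixed $\rho>0$. Run SFEFP as in Section 2.2 with $\alpha_0=N^{-a+o(1)}\le\alpha/2$, where $0\le a<1-\beta$. Put
$$
\kappa=\min\Big\{\gamma,\ va,\ \frac{v(1-\beta-a)}{\sigma^2}\Big\},\qquad
\rho_*=\sqrt{v(\beta+a)+\sigma^2\kappa}-\sigma\sqrt\kappa .
$$
If $\rho>\rho_*$, then $\mathrm{Pow}\to1$. If $\rho<\rho_*$, then $\limsup\mathrm{Pow}\le\alpha$.

The recommendation $\alpha_0=\alpha/2$ of [19, 23] has $a=0$. Its boundary is $\rho_*=\sqrt{v\beta}$, that of a single run, for every $\gamma$.

By contrast, $a=\min\{\gamma,\,1-\beta,\,\sigma^2\beta\}/v$ attains the fusion boundary to first order. This choice is optimal by Theorem 4. It corresponds to
$$
\alpha_0=K_{\rm fus}^{-1/v}\,N^{o(1)},
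$$
where $1/v$ is the correlation between $A_{jr}$ and $A_{jr'}$ for a null feature. The base level should therefore decrease as runs are added, until $K_{\rm fus}$ stops growing.

## 4. Examples

### 4.1. Data splitting with knockoffs

Let $y=\mu X\eta+\epsilon$, with $X^\top X=I_N$ and standard Gaussian noise. Each run draws a standard Gaussian vector $\omega_r$. It reserves $y-\omega_r/\sigma$ for exploration and tests on the independent part $y+\sigma\omega_r$, as in [18]. The choice $\sigma=1$ is the Gaussian analogue of an even split.

Append $N$ zero rows to $X$, and append $N$ fresh $N(0,v)$ entries to the test response. Then $\tilde X=(0,I_N)^\top$ is a fixed-design knockoff matrix. The signed-max Lasso statistics of [3] follow model (4) exactly.

Take $\sigma=1$ and $s\ge\sqrt N$, so that Theorem 4 applies in its version for exact runs. The full data require $\mu^2\approx\lambda^2$, and one split requires twice as much. Suppose $\mu^2=c\lambda^2$ with $1<c<2$, and put $\kappa_c=(\sqrt c-\sqrt{2c-2})^2$. Solving $\mu_*(K)=\mu$ gives $K=(N/s)^{\kappa_c}$. For fixed $\alpha$, we obtain the following comparison.

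| Rule | Runs needed for power tending to one |
|---|---|
| SFEFP with $\alpha_0=\alpha/2$ | no polynomial number suffices |
| Harmonic filter, optimal among fusion-valid rules | $(N/s)^{\kappa_c+o(1)}$ |
| Collision filter, optimal among replication-valid rules | $(N/s)^{\kappa_c/2+o(1)}$ |

In particular, $\sqrt{N/s}$ independent splits recover the full-data power curve $\Phi(\mu-\lambda)$.

### 4.2. Multiple resolutions

Consider $M$ partitions of the features, the $m$-th having $G^{(m)}$ groups. A group is null if all its features are null. For a feature set $F$, let $F^{(m)}$ be the set of layer-$m$ groups that meet $F$.

Apply either filter at level $\alpha_0^{(m)}$ to the runs of layer $m$, and call the output $C^{(m)}$. The collision filter is used only at layers whose runs are replications. Let $F$ be the set of features whose group lies in $C^{(m)}$ for every $m$. Return $F$ if
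$$
\alpha_0^{(m)}|C^{(m)}|\le\alpha^{(m)}|F^{(m)}|\quad\text{for all }m,\tag{6}
$$
and $\emptyset$ otherwise. This last step is the sufficient condition in the one-bit theorem of [23, Theorem 3].

**Theorem 6.** If all runs are valid, the output has FDR at most $\alpha^{(m)}$ at each layer $m$, under any dependence between layers.

Suppose further that $M$ and the $\alpha^{(m)}$ are fixed and that group sizes are bounded. Suppose that layer $m$ follows (4) conditionally on its set of non-null groups, with $s^{(m)}$ equal to their number. Suppose also that it satisfies Assumption 1 at level $\alpha_0^{(m)}=1/\log\log G^{(m)}$. Then the feature-level power satisfies
$$
\mathrm{Pow}\ge1-\sum_{m=1}^M\bar\Phi\big(\mu^{(m)}-\mu_*^{(m)}\big)-o(1),
$$
where $\mu_*^{(m)}$ is the boundary of the filter used at layer $m$.

Thus the zero-power problem identified in [23] disappears once $\mu^{(m)}-\mu_*^{(m)}\to\infty$ at every layer.

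## 5. Conclusion and discussion

Replication and fusion have different limits. Averaging suitable e-values attains the fusion boundary. For replications, overlaps between runs carry additional information, and using it squares the effective number of runs.

The results have several limitations. Theorems 1 and 2 are finite-sample and model-free, but the boundaries are proved only in model (4). The constant $2^{21}\alpha^{-4}$ comes from Chebyshev's inequality and is too large for routine use, so a practical collision filter needs a sharper test. No numerical performance is claimed.

Theorem 4 concerns rules that see only the runs. It does not restrict methods that use the raw data, such as [14]. For rules required to be valid only for exact runs, the boundary remains open outside the ranges stated in that theorem.

## Appendix A. Proofs for Section 3

The letter $c$ denotes positive constants that do not depend on $N$ and may change between occurrences. The standard normal density is $\phi$. We use $2\bar\Phi(x)\le e^{-x^2/2}$ and $\bar\Phi(x)\le\phi(x)/x$ for $x>0$, and $\bar\Phi(x)\sim\phi(x)/x$ as $x\to\infty$. An event has *overwhelming probability* if its complement has probability $O(N^{-D})$ for every $D$.

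**Lemma 1.** Let $J(t)$ count how many of at most $N$ independent continuous variables are at least $t$. For fixed $\delta\in(0,1]$, with overwhelming probability,
$$
|J(t)-\mathbb EJ(t)|\le\delta\,\mathbb EJ(t)+L^2\quad\text{for all }t.
$$

*Proof.* By Bernstein's inequality, a deviation of $\delta\,\mathbb EJ(t)+L^2/2$ at a fixed $t$ has probability at most $2e^{-cL^2}$. Apply this at one point of $[-\infty,\infty]$ for each integer value of $\mathbb EJ$. Between consecutive points, use monotonicity. ∎

In model (4) we have $Q_r(t)\le\#\{j:|B_{jr}|\ge t\}$. Hence, with overwhelming probability,
$$
Q_r(t)\le2Ne^{-t^2/(2v)}+L^2\quad\text{for all }r\text{ and }t>0.\tag{7}
$$
For each run, this also holds conditionally on $\eta$, $Z$ and the other runs.

### A.1. Proof of Proposition 1

Drop the index $r$. The count $q_j=\#\{i\ne j:W_i\le-|W_j|\}$ is a function of $(|W_j|,W_{-j})$. It equals $Q(W_j)$ when $W_j>0$. By Definition 1,
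$$
\sum_{j\in\mathcal H_0}\mathbb E\frac{\mathbb I\{W_j>0\}}{1+q_j}
\le\mathbb E\sum_{j}\frac{\mathbb I\{W_j<0\}}{1+q_j}
=\mathbb E\sum_j\frac{\mathbb I\{W_j<0\}}{\#\{i:W_i\le W_j\}}\le H_N .
$$
Averages of relaxed e-values are relaxed e-values, so e-BH applies. ∎

### A.2. Proof of Theorem 1

Condition on $\mathcal D$ and the pilot runs, and suppose Step 1 does not return $\emptyset$. The vectors $x_r=\mathbf 1_{X_r}/(\theta\sqrt n)\in\mathbb R^C$ are i.i.d. Put $Y_r=x_r-\mathbf 1/\sqrt n$, with mean $m$ and covariance $\Gamma$. Then $U$ is the average of $\langle Y_r,Y_{r'}\rangle$ over $r\ne r'$. Expanding around $m$ gives
$$
\mathbb EU=\|m\|^2=\Delta,\qquad
\mathrm{Var}\,U=\frac{4m^\top\Gamma m}{R_1}+\frac{2\|\Gamma\|_F^2}{R_1(R_1-1)} .
$$
The size cap gives $0\le\langle x_r,x_{r'}\rangle\le2/\theta$. Since $0\preceq\Gamma\preceq\mathbb Ex_rx_r^\top$,
$$
\|\Gamma\|_F^2\le\mathbb E\langle x_r,x_{r'}\rangle^2\le\frac2\theta\|\mathbb Ex_r\|^2\le\frac2\theta(1+\sqrt\Delta)^2 .
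$$
Let $\chi=\sqrt{2/\theta}/R_1$, which is at most $2^{-10}\alpha^2$ by Step 1. Using $m^\top\Gamma m\le\|\Gamma\|_F\Delta$, we obtain
$$
\mathrm{Var}\,U\le4\chi(1+\sqrt\Delta)\Delta+4\chi^2(1+\sqrt\Delta)^2.\tag{8}
$$

(a) Suppose $\Delta>\alpha/8$. Then $y=\chi(1+\sqrt\Delta)/\Delta\le16\chi/\alpha\le\alpha/64$. Chebyshev's inequality gives
$$
\mathbb P(U\le\alpha/16)\le4\,\mathrm{Var}\,U/\Delta^2\le16(y+y^2)\le\alpha/2 .
$$
If instead $\Delta\le\alpha/8$, then $4\Delta\le\alpha/2$. In both cases,
$$
(1\wedge4\Delta)\,\mathbb P(U\le\alpha/16)\le\alpha/2.\tag{9}
$$

Let $e_j^\infty=\mathbb E[e_{jr}\mid\mathcal D]$. If $j\in C$ and $\theta_j\ge\theta/2$, the definition of $X_r$ gives $e_j^\infty\ge2N/(\alpha n)$. At most a fraction $1\wedge4\Delta$ of $C$ has $\theta_j<\theta/2$. Therefore the output satisfies
$$
\mathrm{FDP}\le\frac\alpha{2N}\sum_{j\in\mathcal H_0}e_j^\infty+(1\wedge4\Delta)\,\mathbb I\{U\le\alpha/16\}.
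$$
Take unconditional expectations, and use Proposition 1 and (9).

(b) If $\Delta\le\alpha/32$, then (8) gives $\mathrm{Var}\,U\le\chi\alpha/4+16\chi^2$. Hence
$$
\mathbb P(U>\alpha/16)\le\frac{2^{10}\,\mathrm{Var}\,U}{\alpha^2}\le\frac{272\chi}\alpha\le\frac{400}{\alpha R_1\sqrt\theta}.\qquad∎
$$

### A.3. Proof of Theorem 2

Given $R'$ runs, sample $R$ of them uniformly with replacement and apply $\mathcal S$. The sampled runs are i.i.d. conditionally on the original runs. The law of each is a mixture of valid laws, so it is valid. It is exact if the original runs are exact. Thus the resulting rule $\mathcal S'$ is fusion-valid.

The sampled indices are distinct with probability at least $1-R^2/(2R')$. Conditionally on this event, exchangeability gives the sample the law of $(W_1,\dots,W_R)$. ∎

### A.4. Proof of Theorem 3

Condition on $\mathcal H_1$ with $|\mathcal H_1|\sim s$. Write $K$ for the relevant quantity in (2), and $\mu_*=\mu_*(K)$. Note that $k\to\infty$. There is nothing to prove if $\mu-\mu_*\to-\infty$. Passing to subsequences, we may assume $\mu-\mu_*$ is bounded below. Fix $\varepsilon>0$.

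**Part (a).** Put $K'=\lfloor K\wedge(s/L^4)\rfloor$. Since $\log s\asymp L$, we have $\sqrt{2\log K'}=k-o(1)$. Also $Ne^{-T^2/(2v)}=s/K$ and $T\ge c\sqrt L$. On the event (7),
$$
1+Q_r(T+\varepsilon)\le1+L^2+2(s/K)e^{-\varepsilon T/v}=O\big(s/(K'L^2)\big).
$$
Thus $W_{jr}\ge T+\varepsilon$ implies $e_{jr}\ge cK'LN/s$.

Suppose $Z_j\ge\mu_*+(1+\sigma)\varepsilon$. Then $W_{jr}\ge T+\varepsilon$ whenever $\xi_{jr}\ge k-\varepsilon$ and $|B_{jr}|<T$. These events are independent across runs, and each has probability at least $\bar\Phi(k-\varepsilon)/2$. We have $K'\bar\Phi(k-\varepsilon)\to\infty$ and $R\ge K'$. So at least $R/K'$ of the events occur, with probability tending to one.

Consequently $F=\{j\in\mathcal H_1:\bar e_j\ge cLN/s\}$ satisfies
$$
\mathbb E|F|/|\mathcal H_1|\ge\Phi(\mu-\mu_*-(1+\sigma)\varepsilon)-o(1).
$$
Since $\alpha L\to\infty$, the set $F$ is self-consistent whenever $|F|\ge\varepsilon s$ and $N$ is large. The power is therefore at least $\mathbb E|F|/|\mathcal H_1|-\varepsilon-o(1)$. Let $\varepsilon\downarrow0$.

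**Part (b).** The statements in Steps 1 and 2 hold with probability tending to one over $Z$ and the pilot runs.

*Step 1: the pilot estimates.* By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, all $N$ pilot empirical distribution functions are uniformly within $\sqrt{L/R_0}$ of their conditional means given $Z$. For $w>0$,
$$
\mathbb P(W_{jr}>w\mid Z)\le\bar\Phi((w-|Z_j|)/\sigma)+\bar\Phi(w/\sigma).
$$
Hence, for a constant $c_\sigma$ and all $j$,
$$
\hat Z_j\le(|Z_j|+1)\vee c_\sigma.\tag{10}
$$
If $|Z_j|\ge\lambda/2$, then $W_{jr}=|Z_j|+\sigma\,\mathrm{sign}(Z_j)\xi_{jr}$ except with conditional probability $N^{-c}$. For all such $j$, the pilot median and $\Phi(1)$-quantile are therefore $|Z_j|$ and $|Z_j|+\sigma$, up to an error $O(\delta_N)$. Here
$$
\delta_N=\sqrt{L/R}+N^{-c}=O(1/L).
$$

Since $\mu-\lambda$ is bounded below, at least $cs$ signals have $Z_j\ge\lambda+3$. This gives $\hat s\ge\lfloor cs\rfloor$. By (10), it also shows that the feature with the largest median has $|Z_j|\ge\lambda$. Hence $\hat\sigma=\sigma+O(\delta_N)$.

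For $3s\le i\le N/L$, put $\lambda_i=\sqrt{2\log(N/i)}$, which tends to infinity uniformly. By (10) and Lemma 1,
$$
\#\{j:\hat Z_j\ge\lambda_i+1\}\le|\mathcal H_1|+2i/\lambda_i+L^2<i .
$$
Thus $\hat s\asymp s$.

*Step 2: the candidate set.* Let $x$ be one of $R^2$, $s$ and $(N/s)^{\sigma^2}$. The corresponding term in the definition of $\theta$ equals $1/x$ up to a factor $(\log x)^{O(1)}$. Each such $x$ tends to infinity. Hence
$$
\theta\to0,\qquad \hat k:=\bar\Phi^{-1}(\theta)=k+o(1),\qquad\hat T=T+o(1).
$$
It follows that $C=\{j:\hat Z_j\ge\mu_*+o(1)\}$. By (10), every candidate has $|Z_j|\ge\lambda/2$. Every signal with $Z_j\ge\mu_*+\varepsilon$ is a candidate. In particular $n\ge cs$ and $\theta n\ge cL^4$.

*Step 3: acceptance.* Condition on $Z$ and the pilot runs. Uniformly over $j\in C$,
$$
(t_j-|Z_j|)/\sigma=\hat k+O(\delta_N\hat k).
$$
Moreover $\delta_N\hat k^2=O(\log L/L)$, because $\hat k^2\le4\log R$ and $L^3\le R\le N^{O(1)}$. The opposite tail of $A_{jr}$ and the independent event $|B_{jr}|\ge t_j$ contribute relative errors $O(N^{-c})$. Therefore
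$$
\mathbb P(W_{jr}\ge t_j)=\theta\{1+O(\log L/L)\}.\tag{11}
$$

The two other restrictions on $X_r$ are inactive with overwhelming probability. First, (7) and the definition of $\hat T$ give $1+Q_r(\hat T)=O(\theta s/L^2)$. Hence $W_{jr}\ge t_j$ implies
$$
e_{jr}\ge cNL/(\theta s)\ge4N/(\alpha\theta n).
$$
Second, the events in (11) are independent across $j$. More than $2\theta n$ of them occur with probability at most $e^{-cL^4}$.

Since $\theta\ge1/N$, the estimate (11) also holds for $\theta_j$. Thus $\Delta\le\alpha/32$ for large $N$. As $\alpha R_1\sqrt\theta\to\infty$, Theorem 1(b) shows that $C$ is returned with probability tending to one. The power is at least $\Phi(\mu-\mu_*-\varepsilon)-o(1)$. Let $\varepsilon\downarrow0$. ∎

### A.5. Proof of Theorem 4

Part (b) follows from part (a) and Theorem 2 with $R'=\lceil R^2/\varepsilon\rceil$, on letting $\varepsilon\downarrow0$. Indeed, multiplying $K$ by a bounded factor changes $k$, and hence $\mu_*(K)$, by $o(1)$.

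For part (a), we keep the observations and change which features are called null. Write $K=K_{\rm fus}$, $\mu_*=\mu_*(K)$ and $\pi=s/N$. Fix $\varepsilon,\delta\in(0,1/4)$. The *exact case* refers to the assertion for rules that control the FDR only for exact runs.

*Step 1: relabelling.* Let $\psi_j=\psi(\eta_j,Z_j,\xi_{j1},\dots,\xi_{jR})\in[0,1]$, where $\psi$ is symmetric in the runs and $\mathbb E\psi_j\ge1/4$. Define the measure
$$
\nu(E)=\mathbb E[\psi_j\,\mathbb I\{W_{jr}\in E\}].
$$
Suppose $\nu=\nu_0+\nu_1$ for nonnegative measures such that $\nu_1$ has mass $o(1/N)$ and
$$
\nu_0(E)\le\nu_0(-E)\quad\text{for all Borel }E\subset(0,\infty).\tag{12}
$$
In the exact case we require equality in (12). We claim that
$$
\mathbb E\frac{\sum_{j\in\mathcal S}\psi_j}{|\mathcal S|\vee1}\le\alpha+o(1).\tag{13}
$$

Declare each $j$ null independently with probability $\psi_j$. Let $P$ be the joint law of the runs given these new labels, and $P_r$ the law of run $r$. The coordinates under $P_r$ are independent, and each null coordinate has law proportional to $\nu$.

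Replace each null marginal by the normalized sum of $\nu$ and the reflection of $\nu_1$. This gives a valid law $V_r$, which is exact in the exact case. It satisfies $P_r\le bV_r$, where
$$
b=(1+\nu_1(\mathbb R)/\mathbb E\psi_j)^N\to1 .
$$
If $b=1$, every run is already valid under $P$. If $b>1$, consider the probability law
$$
\frac1bP+\Big(1-\frac1b\Big)\bigotimes_{r=1}^R\frac{bV_r-P_r}{b-1}.
$$
Its marginals are the $V_r$, so the FDR under it is at most $\alpha$. Hence the FDR under $P$ is at most $b\alpha$. Averaging over the new labels proves (13).

*Step 2: the signals to be relabelled.* Let $I=(-\infty,k]$ in general, and $I=[-k,k]$ in the exact case.

- Call a signal *low* if $|Z_j|\le\lambda-\varepsilon/2$.
- Call it *high* if $\lambda-\varepsilon/2<Z_j\le\mu_*-\varepsilon$ and, when $K=R$, all its $\xi_{jr}$ lie in $I$.

Set $\psi_j=1$ for low and high signals. Set $\psi_j=0$ on the set $\mathcal U$ of remaining signals. Since $K\bar\Phi(k)\to0$, a signal belongs to $\mathcal U$ with probability at most $\Phi(\mu-\mu_*+\varepsilon)+o(1)$.

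We will choose $\psi_j\in[1-2\delta,1]$ when $\eta_j=0$, so that Step 1 applies. For every set $\mathcal S$,
$$
\frac{|\mathcal S\cap\mathcal H_1|}{|\mathcal H_1|\vee1}\le\frac{|\mathcal U|}{|\mathcal H_1|\vee1}+\frac{|\mathcal S\setminus\mathcal U|}{|\mathcal S|\vee1}.
$$
This is immediate for $\mathcal S\subset\mathcal H_1$, and adding features outside $\mathcal H_1$ can only increase the last ratio. Then (13) gives
$$
\mathrm{Pow}\le\Phi(\mu-\mu_*+\varepsilon)+\frac\alpha{1-2\delta}+o(1),
$$
which proves the theorem as $\varepsilon,\delta\downarrow0$.

It remains to define $\psi$ when $\eta_j=0$. Drop the index $j$ and put
$$
\psi=1-\delta-\frac{\pi\phi(Z-\mu)}{(1-\pi)\phi(Z)}\,\mathbb I\{|Z|\le\lambda-\varepsilon/2\}+\psi',
$$
with $\psi'$ chosen below. The third term is uniformly $o(1)$, because $\pi=e^{-\lambda^2/2}$. Its contribution to $\nu$ cancels that of the low signals exactly.

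If $\mu_*-\lambda\le\varepsilon/2$, there are no high signals, and $\psi'=0$ makes $\nu$ symmetric. Assume from now on that $\mu_*-\lambda>\varepsilon/2$. Then $K\ne(N/s)^{\sigma^2}$, so $K\in\{R,s\}$.

Let $\nu_1$ be the contribution of high signals with $\xi_r\notin I$. It vanishes if $K=R$. If $K=s$, its mass is at most $2\pi\bar\Phi(k)=o(1/N)$. Let $D$ be the subdensity of $A_r$ contributed by high signals with $\xi_r\in I$. Then
$$
D(w)\le\sigma^{-1}\sup e^{-(\lambda^2+u^2)/2}.\tag{14}
$$
The supremum is over representations $w=z+\sigma u$ with $\lambda-\varepsilon/2<z\le\mu_*-\varepsilon$ and $u\in I$. If there is none, $D(w)=0$.

*Step 3: valid runs.* Every representation in (14) satisfies
$$
|w|\le\sqrt{v(\lambda^2+u^2)}-\varepsilon .
$$
For $|u|\le k$, this follows from the monotonicity of $\mu_*$. For $u<-k$, use $|w|\le z\vee\sigma|u|$, together with $z\le\sqrt v\lambda-\varepsilon$ and $\sigma|u|\le\sqrt{v(\lambda^2+u^2)}-\lambda$. Consequently $w^2/v\le\lambda^2+u^2-c\lambda$.

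Let $f$ be the density of $|B_r|$. By (14), the ratio $\ell_D(w)=\{D(w)+D(-w)\}/f(w)$ tends to zero uniformly on $w\ge0$.

Given $Z=z$, the density of $|A_r|$ divided by $f$ is
$$
\ell_z(w)=\frac{\sqrt v}\sigma\exp\Big(-\frac{z^2}{2\sigma^2}-\frac{w^2}{2\sigma^2v}\Big)\cosh\frac{zw}{\sigma^2},
\qquad\text{with}\qquad
\frac{\ell_z'(w)}{\ell_z(w)}\le w\Big(\frac{z^2}{\sigma^4}-\frac1{\sigma^2v}\Big).
$$
Take $\psi'=\delta\,\mathbb I\{Z^2\le\sigma^2/(2v)\}$, and put
$$
\ell_*(w)=\int_{z^2\le\sigma^2/(2v)}\phi(z)\ell_z(w)\,dz .
$$
This function does not depend on $N$. It is strictly decreasing, and $\ell_*'(w)\le-cw$ on $[0,1]$.

The part $\nu_0=\nu-\nu_1$ arises from $|A_r|$ with subdensity $\ell f$ and an independent $|B_r|$, where
$$
\ell=(1-\pi)(1-\delta)+(1-\pi)\delta\,\ell_*+\ell_D .
$$
For $w>0$, the density of $\nu_0$ at $-w$ minus its density at $w$ is therefore
$$
f(w)\int_0^w\{\ell(x)-\ell(w)\}f(x)\,dx.\tag{15}
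$$

On $[0,1]$, the restriction $\xi_r\le k$ is inactive, so $\ell_D$ is a mixture of the $\ell_z$ with total weight at most $\pi$. Since $z^2\ell_z(w)$ is bounded for $w\le1$, we have $\ell_D'(w)\le O(\pi)w$ there. Hence $\ell$ decreases on $[0,1]$ for large $N$, and (15) is nonnegative for $w\le1$.

For $w\ge1$, the integral in (15) is at least
$$
(1-\pi)\delta\,\{\ell_*(1/2)-\ell_*(1)\}\int_0^{1/2}f(x)\,dx-\sup\ell_D ,
$$
which is positive for large $N$. This proves (12).

*Step 4: exact runs.* Now $\sigma\le1$. Put
$$
z_0=T/v,\qquad x_0=\sigma z_0,\qquad g=x_0-k .
$$
Since $k\le\sigma\lambda$, we have $g\ge0$. Direct calculation gives
$$
z_0^2+x_0^2=\lambda^2+k^2,\qquad\mu_*^2-\lambda^2=vg^2 .
$$
The inequality $\mu_*-\lambda>\varepsilon/2$ implies $g\to\infty$. The inequality $\mu_*\le\sqrt v\lambda$ implies $g\le\sigma\lambda/\sqrt v\le z_0$. It follows that $\mu_*-\lambda\le vg^2/(2\lambda)\le g/\sqrt2$.

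For a representation in (14), write $h=\mu_*-z$ and $d=k-u\ge0$. For large $N$ we have $\varepsilon\le h\le g\le z_0$. Since $w-\sigma x_0=z_0-\sigma d-h$,
$$
(w-\sigma x_0)^2+x_0^2-\lambda^2-u^2
=-2d(g-\sigma h)-(1-\sigma^2)d^2-2hz_0+h^2\le-\varepsilon z_0 .\tag{16}
$$
Define
$$
f_0(w)=(1-\pi)\int_{x_0}^\infty\phi(w-\sigma x)\phi(x)\,dx .
$$
This is the subdensity of $A_r$ on the event $\{\eta=0,\ \xi_r\ge x_0\}$. On the support of $D$, both $x_0$ and $|w-\sigma x_0|$ are $O(\lambda)$. Integrating over $[x_0,x_0+1/\lambda]$ gives
$$
f_0(w)\ge c\lambda^{-1}\phi(w-\sigma x_0)\phi(x_0).
$$
By (14), (16) and $z_0\ge\lambda/\sqrt v$, the ratio $q=D/f_0$ tends to zero uniformly.

Let $p=\bar\Phi(x_0)$. If $K=R$, then $R\le e^{x_0^2/2}$. Otherwise $K=s<(N/s)^{\sigma^2}$, so $s<N^{\sigma^2/v}=e^{x_0^2/2}$. The hypothesis of the exact case then gives $R=O(e^{x_0^2/2})$. In both cases $Rp\to0$.

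Call run $r$ an *outlier* if $\xi_r\ge x_0$. Put $\bar q(z)=\mathbb E[q(z+\sigma\xi)\mathbb I\{\xi\ge x_0\}]$, which is at most $p\sup q$. Define
$$
\psi'=(1-p)^{-(R-1)}\times
\begin{cases}
-q(A_r),&\text{if }r\text{ is the only outlier},\\
(R-1)\,\bar q(Z)/(1-p),&\text{if there is no outlier},\\
0,&\text{otherwise}.
\end{cases}
$$
Then $\psi'=o(1)$ uniformly. Given $Z$ and $\xi_r<x_0$, the first two cases contribute opposite amounts to the conditional mean. Therefore
$$
\mathbb E[\psi'\mid Z,\xi_r]=-q(A_r)\,\mathbb I\{\xi_r\ge x_0\}.
$$
So $\psi'$ contributes $-qf_0=-D$ to the subdensity of $A_r$, which cancels the high signals. What remains is a multiple of the $N(0,v)$ density. Hence $\nu_0$ is symmetric, as required. ∎

### A.6. Proof of Theorem 5

In this proof $\bar e_j$ denotes the averaged one-bit e-value. Define $\tau>0$ and $u\ge0$ by
$$
\tau^2-(\tau-\rho)_+^2=v(\beta+a),\qquad u=(\tau-\rho)_+/\sigma .
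$$
When $u>0$, we have $\rho=\sqrt{v(\beta+a)+\sigma^2u^2}-\sigma u$, which decreases in $u$. Thus $\rho<\rho_*$ implies $u^2>\kappa$. Likewise $\rho>\rho_*$ implies either $u^2<\kappa$, or $\kappa=0$ and $\rho>\tau$. We also have
$$
1-\tau^2/v=1-\beta-a-\sigma^2u^2/v,\qquad \tau^2/v-u^2=\beta+a-u^2/v.\tag{17}
$$

*The thresholds.* Let $t=x\sqrt{2L}$, with $x>0$ bounded. The following estimates are uniform in $x$.

- The numbers of nulls with $W_{jr}\ge t$ and with $W_{jr}\le-t$ have a common mean $n_0(t)=N^{1-x^2/v+o(1)}$.
- The number of signals with $W_{jr}\ge t$ has mean $N^{1-\beta-(x-\rho)_+^2/v+o(1)}$.

The exponent of the ratio of the second mean to the first is strictly increasing in $x$, and equals $a$ at $x=\tau$.

Fix a small $\varepsilon>0$ and apply Lemma 1 to all runs with $\delta=1/4$. For $x\le(\tau\wedge\sqrt v)-\varepsilon$, the left side of (3) is at least $(3/4-o(1))n_0(t)$. The right side is at most $(5/8+o(1))n_0(t)$. So (3) fails at all these thresholds.

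If $\tau<\sqrt v$, then (7) and Lemma 1 show that (3) holds at $x=\tau+\varepsilon$. Every run then selects all statistics above $(\tau+\varepsilon)\sqrt{2L}$, and its nonzero e-values equal $N^{\tau^2/v+O(\varepsilon)}$. In all cases the e-values are at most $N$.

For a signal with $Z_j=\mu+O(1)$, each run independently has $W_{jr}\ge x\sqrt{2L}$ with conditional probability
$$
N^{-(x-\rho)_+^2/\sigma^2+o(1)}.\tag{18}
$$
This probability tends to one if $x<\rho$.

*Case $\rho>\rho_*$.* By (17), $\tau<\sqrt v$. Either $u^2<\gamma$ or $\rho>\tau$. By (18) and binomial concentration, all but $o_P(s)$ signals satisfy
$$
\bar e_j\ge N^{\beta+a-u^2/v-O(\varepsilon)} .
$$
If $a>0$, then $u^2<va$. These signals then form a self-consistent set when $\varepsilon$ is small.

If $a=0$, then $\rho>\tau$. All but $o_P(s)$ signals are selected in a fraction $1-o(1)$ of the runs. Put $\hat V_r=1+Q_r(t_r)$. By (3) and Lemma 1 with a small $\delta$,
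$$
\hat V_r\le\alpha_0\{|\mathcal H_1|+(1+3\delta)\hat V_r+3L^2\}.
$$
Since $\alpha_0\le\alpha/2$, this gives $\hat V_r\le(1+O(\delta))\,\alpha s/(2-\alpha)$. As $2-\alpha>1$, these signals again form a self-consistent set when $\delta$ is small. In both cases the power tends to one.

*Case $\rho<\rho_*$.* We claim that all but $o_P(s)$ signals have $\bar e_j\le N^{\beta-c}$.

Suppose first that $\tau\le\sqrt v$. Then $u^2>\kappa$ and (17) force $u^2>\gamma$ or $u^2>va$. If $u^2>\gamma$, then (18) and a union bound show that a given signal is selected in no run, with probability tending to one. If $u^2>va$, the claim follows from (17), (18) and Markov's inequality.

Now suppose $\tau>\sqrt v$. Then $u_1=(\sqrt v-\rho)_+/\sigma$ satisfies $\sigma^2u_1^2/v>1-\beta-a$. If $a>0$ and $\varepsilon$ is small, Lemma 1 shows that every run has fewer than $1/\alpha_0$ statistics above $(\sqrt v-\varepsilon)\sqrt{2L}$. All e-values then vanish. If $a=0$, then $u_1^2>1-\beta$. By (18) and Markov's inequality, $\bar e_j\le N^{1-u_1^2+O(\varepsilon)}$ with probability tending to one. This proves the claim.

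The e-BH procedure can select a feature with $\bar e_j\le N^{\beta-c}$ only if $|\mathcal S|\ge N^{1-\beta+c}$. When $|\mathcal H_1|\le2s$, this forces $\mathrm{FDP}\ge1-o(1)$. By FDR control, that event has probability at most $\alpha+o(1)$. ∎

## Appendix B. Proofs for Section 4

### B.1. Proof of Theorem 6

We have $F^{(m)}\subset C^{(m)}$. On the event (6), the FDP of $F^{(m)}$ is therefore at most $\alpha^{(m)}/\alpha_0^{(m)}$ times the FDP of $C^{(m)}$. Proposition 1 and Theorem 1 now give FDR control.

Both filters treat the non-null groups of a layer symmetrically. By Theorem 3, each such group is missing from $C^{(m)}$ with probability at most $\bar\Phi(\mu^{(m)}-\mu_*^{(m)})+o(1)$. A union bound over the layers gives
$$
\frac{\mathbb E|F\cap\mathcal H_1|}{|\mathcal H_1|}\ge1-\sum_m\bar\Phi\big(\mu^{(m)}-\mu_*^{(m)}\big)-o(1).
$$

Each layer has at most $|\mathcal H_1|$ non-null groups. If $|C^{(m)}|>2|\mathcal H_1|$, the FDP of $C^{(m)}$ exceeds $1/2$. This has probability at most $2\alpha_0^{(m)}=o(1)$.

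Since group sizes are bounded, $|F^{(m)}|\ge c|F|$. Fix $\varepsilon>0$. Outside an event of probability $o(1)$, condition (6) therefore holds whenever $|F|\ge\varepsilon|\mathcal H_1|$. The final step costs at most $\varepsilon+o(1)$ in power. Let $\varepsilon\downarrow0$. ∎
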